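# Limits of combinatorial models for potential-based flows with two scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a passive potential-based network with one source, free resistances, and no flow or potential bounds, the possible flow directions have an exact combinatorial model, due to Habeck and Pfetsch. We study what happens when two demand scenarios share the resistances. Fix any potential function, common to all arcs, and two scenarios with one source and two sinks, where one withdrawal rises and the other falls. We prove that deciding whether prescribed directions can be realized is ∃ℝ-hard, even in planar networks of maximum degree five. Hence, unless NP = ∃ℝ, no exact mixed-integer linear model can be constructed in polynomial time. The hard instances satisfy every condition that follows from flow conservation and monotonicity alone, including acyclicity and uniqueness. We also construct planar networks with $n$ nodes whose prescribed directions require a resistance ratio of $2^{2^{\Omega(\sqrt n)}}$.

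**KEYWORDS**

acyclic flows, existential theory of the reals, flow directions, lower bounds, planar networks, potential-based flows

## 1 | INTRODUCTION

In gas, water, and DC power networks, the direction of the flow on an arc is determined by physics. To describe this, let $\mathcal D=(\mathcal V,\mathcal A)$ be a weakly connected digraph whose underlying graph is simple. Let $\psi:\mathbb R\to\mathbb R$ be a *potential function*, meaning that it is continuous and strictly increasing with $\psi(0)=0$. For resistances $\beta_a>0$ and supplies $b\in\mathbb R^{\mathcal V}$ that sum to zero, the system

$$\sum_{a\in\delta^+(v)}x_a-\sum_{a\in\delta^-(v)}x_a=b_v\qquad\forall\,v\in\mathcal V,\tag{1a}$$

$$\pi_u-\pi_v=\beta_a\,\psi(x_a)\qquad\forall\,a=(u,v)\in\mathcal A\tag{1b}$$

has a solution, which is unique once one potential is fixed; see [6, Section 2]. The standard examples are the *power laws* $\psi(x)=\operatorname{sgn}(x)|x|^r$, with $r=2$ for gas, $r=1.852$ for water, and $r=1$ for DC power. We impose no bounds on flows or potentials.

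Habeck and Pfetsch [6] determine which flow directions occur as the resistances vary. For a single source, their Lemma 5 and Theorem 16 give a purely combinatorial answer: the directions must be acyclic, serve every terminal, and have no dead ends. These conditions are linear inequalities in binary variables, and they do not depend on $\psi$. The authors close by asking whether the uniqueness of flows can also be exploited in combinatorial models.

In the setting just described, nothing is left to exploit, since the model is exact. Uniqueness becomes relevant when one network has to serve two scenarios $b^1$ and $b^2$. The difference $x^1-x^2$ then runs downhill with respect to $\pi^1-\pi^2$ and is therefore acyclic. For $b^1=b^2$ this is the usual proof of uniqueness, and in general it couples the directions in the two scenarios. One may hope that conditions of this kind lead to an exact model again.

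The purpose of this article is to rule this out. We take one source and two sinks, and we assume that from the first scenario to the second one withdrawal rises and the other falls, by any positive amounts. For every $\psi$, it is then ∃ℝ-hard to decide whether common resistances produce given directions, even in planar networks of maximum degree five (Theorem 11). Here ∃ℝ is the class of problems that reduce in polynomial time to the real solvability of integer polynomial equations and inequalities. It satisfies NP ⊆ ∃ℝ ⊆ PSPACE; see [7].

NP-hardness alone would leave room for a compact mixed-integer linear model. The stronger bound excludes any exact such model that can be constructed in polynomial time, unless NP = ∃ℝ (Corollary 12). For power laws with rational data, the boundary is sharp: with one source and two sinks, proportional scenarios are described exactly by the model of [6], and every other pair of scenarios gives an ∃ℝ-complete problem (Corollary 13). Without any complexity assumption, we show that planar instances can require doubly exponential resistance ratios (Theorem 14).

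Section 2 interprets the two potentials of a node as a point in the plane. Section 3 introduces an algebraic problem suited to planar networks and proves it hard. Section 4 translates this problem into flow directions, and Section 5 derives the lower bounds. Section 6 lists open questions.

### 1.1 | Literature review

The closest earlier results concern one scenario. Besides [6], Becker and Hiller [3] use acyclic orientations with sources and sinks to strengthen gas network models. Abrams and Kenyon [1] treat linear networks with one vector of boundary potentials. They show that every compatible orientation is realized and that the realizing conductances are parametrized by the interior of a polyhedron.

Several scenarios arise in robust network design; see Robinius et al. [9] and Rolsing and Thürauf [11]. NP-hardness is known for problems with discrete decisions, such as pipe sizes [9] or switches [5]. Our problem has no such decisions. We are not aware of an earlier lower bound for realizing flow directions in several scenarios.

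Reading two harmonic functions as a drawing goes back to Tutte [13]. Drawings in which each edge has a prescribed quadrant are studied by Angelini et al. [2], who forbid crossings and impose no equilibrium condition. Our reduction starts from the universality theorem of Mnëv [8]; see also Shor [12] and Matoušek [7]. We eliminate addition with an identity of Robinson [10]. Repeated squaring was used by Goodman et al. [4] to force doubly exponential coordinates in point configurations.

## 2 | POTENTIAL-BASED FLOWS IN TWO SCENARIOS

All networks have a source $s$ and sinks $t_1,t_2$. The other nodes are *inner nodes*, with supply zero. In scenario $i\in\{1,2\}$, sink $t_j$ withdraws a fixed amount $d^i_j>0$, and $s$ supplies the total. Except in Corollary 13, we assume

$$d_1^1<d_1^2\qquad\text{and}\qquad d_2^1>d_2^2.\tag{2}$$

We write $(x^i,\pi^i)$ for the solution of (1) in scenario $i$ with $\pi^i_s=0$.

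A *pattern* is a pair $z=(z^1,z^2)$ of vectors in $\{-1,0,1\}^{\mathcal A}$. An entry corresponds to the difference $z_a^+-z_a^-$ of the binary variables in [6]. The pattern is *strict* if it has no zero entry. It is *realizable* if one vector $\beta$ yields $\operatorname{sgn}(x^i)=z^i$ for both $i$. As in [6], we allow $\beta_a=\infty$, which deletes the arc. This cannot occur for a strict pattern.

We call a pattern *weakly realizable* if it can be realized when each arc may have its own potential function, the same in both scenarios.

*Remark* 1. A strict pattern is weakly realizable if and only if there are flows $x^i$ satisfying (1a) with signs $z^i$, and vectors $\pi^i$, such that on every arc $a=(u,v)$ the triples

$$(0,\;x_a^1,\;x_a^2)\qquad\text{and}\qquad(0,\;\pi_u^1-\pi_v^1,\;\pi_u^2-\pi_v^2)$$

are ordered in the same way. Necessity is monotonicity, and sufficiency follows by piecewise linear interpolation. Once the orders are guessed, the conditions are linear, so this property is in NP. It implies the acyclicity of $x^1$, $x^2$, and $x^1-x^2$.

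Associate with each node the point $p_v=(\pi_v^1,\pi_v^2)$. By (1b), a strict pattern prescribes the open quadrant containing $p_u-p_v$ for every arc $(u,v)$. The next lemma extracts more than quadrants from this information. It is the principle of the Wheatstone bridge; compare [6, Example 3].

**Lemma 2.** *Let $q$ be an inner node with exactly three incident arcs, all of finite resistance: $(e,q)$, $(q,f)$, and an arc between $q$ and $c$. Put $\theta=\beta_{(e,q)}/(\beta_{(e,q)}+\beta_{(q,f)})$. Then the vectors*

$$p_q-\big((1-\theta)p_e+\theta p_f\big)\qquad\text{and}\qquad p_c-p_q$$

*have the same sign in each coordinate.*

*Proof.* Fix a scenario. By (1a), $x_{(q,f)}-x_{(e,q)}$ is the net flow from $c$ to $q$, so it has the sign of $\pi_c-\pi_q$. Since $\psi$ is strictly increasing, the same holds for

$$\psi(x_{(q,f)})-\psi(x_{(e,q)})=\frac{\pi_q-\pi_f}{\beta_{(q,f)}}-\frac{\pi_e-\pi_q}{\beta_{(e,q)}}.$$

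The right-hand side is a positive multiple of $\pi_q-(1-\theta)\pi_e-\theta\pi_f$. ∎

To construct resistances, we use two operations.

**Lemma 3.** *In a weakly connected network with finite resistances, the following holds, also with arc-dependent potential functions.*

1. *An arc $(u,v)$ can be subdivided by an inner node located at $(1-\theta)p_u+\theta p_v$, for any $\theta\in(0,1)$, without moving the other points.*
2. *If an arc is added between existing nodes and its resistance tends to infinity, all points converge to their previous positions.*

*Proof.* For Part 1, give the two new arcs the orientation and potential function of the old arc, and split its resistance in the ratio $\theta:(1-\theta)$.

For Part 2, the flows are acyclic and hence bounded by the supply. The potentials are then bounded, because the old arcs connect all nodes. By (1b), the flow on the new arc tends to zero. Every accumulation point of the solutions thus solves the old system, whose solution is unique. ∎

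We start with the arcs $(s,t_1)$ and $(s,t_2)$. Here $p_s=0$, and $p_{t_j}$ is a negative multiple of $(\psi(d_j^1),\psi(d_j^2))$. Choose the two resistances such that the coordinates of each $p_{t_j}$ sum to $-1$. By (2), the point $(-\frac12,-\frac12)$ lies strictly between $p_{t_1}$ and $p_{t_2}$. The three terminals therefore span a triangle $\Delta$, and no side of $\Delta$ is horizontal or vertical.

Glue two copies of $\Delta$, the *front* and the *back*, along their boundaries. A *constructible drawing* arises from the boundary by inserting straight segments one at a time. Each segment lies in one of the two copies, meets what is already drawn there in finitely many points, and has both endpoints among these points. The nodes are the corners and all meeting points. The arcs are the resulting pieces, oriented consistently along each segment and each side of $\Delta$. The graph is planar, since it is embedded in a sphere.

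**Proposition 4.** *For every constructible drawing and every $\varepsilon>0$, there are resistances for which each $p_v$ is within distance $\varepsilon$ of the position of $v$ in the drawing. In particular, if no arc is horizontal or vertical, the strict pattern read from the drawing is realizable.*

*Proof.* For the boundary alone, add $(t_1,t_2)$ by Part 2 of Lemma 3. To insert a segment, first subdivide the arcs that it meets in their interiors, using the ratios given by the drawing. Then add its pieces one at a time by Part 2. Subdivisions do not increase the maximum error, and each new arc increases it by as little as we wish. ∎

## 3 | GATE SYSTEMS

Lemma 2 compares a ratio of first potentials with a ratio of second potentials. In our planar construction each such ratio will be used only once, and only from a prescribed side. This section shows that arithmetic is possible under these restrictions.

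A *gate* consists of four real variables $w_1<w_2<w_3<w_4$. It has four *ports* $A,B,C,D$, belonging to the index triples $123$, $234$, $134$, $124$, respectively. The value of the port $ijk$ is $(w_j-w_i)/(w_k-w_j)$. Thus $A$ and $B$ can be arbitrary positive numbers, and

$$C=(A+1)B,\qquad D=\frac{AB}{B+1}.\tag{3}$$

Each gate has a *type* $(\sigma,\tau)\in\{\pm1\}^2$, which gives its ports the *labels*

$$A:(\sigma,\tau),\qquad B:(\sigma,-\tau),\qquad C:(-\sigma,\tau),\qquad D:(-\sigma,-\tau).$$

A *link* is an inequality $X<Y$ between two ports whose labels are negatives of each other, where the first sign of $X$ is $-1$. A *gate system* is a finite set of gates and links in which each port occurs in at most one link. It is *feasible* if all links can be satisfied.

**Example 5.** A gate of type $(+,+)$ with the link $C<B$ is a gate system. By (3), it is infeasible.

Let $F:U\to\mathbb R^l_{>0}$ be continuous on an open set $U\subseteq\mathbb R^k_{>0}$, where $k=0$ is allowed. An *upper circuit* for $F$ is a gate system with $k$ unlinked input ports of first sign $+1$ and $l$ unlinked output ports of first sign $-1$, such that for every $u\in U$:

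- (C1) Every solution with inputs at least $u$ has outputs at least $F(u)$.
- (C2) There are solutions with inputs equal to $u$ and outputs arbitrarily close to $F(u)$.

A *lower circuit* is defined by reversing the first signs and the inequalities in (C1).

Linking an output of one upper circuit to an input of another gives an upper circuit for the composed function, provided that the second signs fit. Property (C1) is immediate. For (C2), choose the linked input slightly above the output that feeds it, and use continuity. Lower circuits compose in the same way. Moreover, we may negate $\tau$ in all gates of a circuit. Hence the second signs can always be made to fit when a circuit is attached by a single link.

**Lemma 6.** *There are upper and lower circuits for the constant $1$, for*

$$u+1,\quad 2u,\quad u/2,\quad (u,u)\qquad(u>0),$$

*and for $u-1$ and $uv$ $(u>1,\ v>0)$. There is also an upper circuit for the identity on $\mathbb R_{>0}$ whose input and output have the same second sign.*

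*Proof.* For the upper constant, take three gates of types $(-,+)$, $(-,-)$, $(+,+)$, distinguished by primes, with the links

$$B<D',\qquad B'<D,\qquad A<B'',\qquad A'<A''.\tag{4}$$

The output is $C''$. Multiplying the first two links and using (3) gives $AA'>(B+1)(B'+1)>1$. Hence $C''>A''B''>1$.

Conversely, let $A=\varepsilon$ and $A'=(1+\varepsilon)/\varepsilon$. Choose $\gamma$ with $1/A'<\gamma<A$, and put $B'=\gamma B$. The first two links hold for small $B>0$. If $A''$ and $B''$ are slightly larger than $A'$ and $A$, respectively, then $C''$ is close to $1+2\varepsilon$. This proves (C2).

For the lower constant, take types $(+,+)$, $(+,-)$, $(-,+)$, the links

$$C'<A,\qquad C<A',\qquad A''<B,\qquad B''<B',$$

and the output $D''$. Replacing $(w_1,\dots,w_4)$ by $(-w_4,\dots,-w_1)$ in a gate replaces $(A,B,C,D)$ by $(1/B,1/A,1/D,1/C)$. This is a bijection between the solutions of (4) and those of the new system, and it inverts the output.

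We describe the remaining upper circuits. The lower ones follow by reversing first signs and links and exchanging the two constant circuits.

A gate with $\sigma=+1$ is an upper circuit with inputs $A,B$ and outputs $C,D$, since both functions in (3) are increasing in both arguments. Feeding the constant $1$ into $B$ yields $u\mapsto(u+1,u/2)$. Feeding it into $A$ yields $2u$ at $C$.

Next, take a gate with $\sigma=-1$ and input $C$. Link $B$ to the output of a lower circuit for $1$. Then $B<1$, and $B$ can be arbitrarily close to $1$. The output $A=C/B-1$ thus gives an upper circuit for $u-1$ on $u>1$. If we link $A$ instead, the output $B=C/(A+1)$ gives a second circuit for $u/2$.

We obtain $(u,u)$ from $(u+1,u/2)$ by subtracting one and doubling. We obtain $uv$ by feeding $u-1$ and $v$ into $A$ and $B$ and reading $C$.

Finally, compose

$$u\mapsto u+1\mapsto 2u+2\mapsto 2u+1\mapsto 2u\mapsto u,$$

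using the input–output pairs $(A,C)$, $(B,C)$, $(C,A)$, $(C,A)$, $(C,B)$. The second sign changes inside two of these circuits and across each of the four links. It is therefore the same at both ends. ∎

The last circuit removes the restriction on second signs. If a desired link $X<Y$ has the correct first signs but equal second signs, we insert this circuit between $X$ and $Y$. By (C1) and (C2), this imposes exactly the condition $X<Y$.

A *term* is an expression built from variables by the operations $u+1$ and $uv$.

**Proposition 7.** *Given a system $\Phi$ of strict inequalities between terms, one can construct in polynomial time a gate system with linearly many gates that is feasible if and only if $\Phi$ has a solution with all variables greater than $1$. Moreover, feasibility of gate systems is ∃ℝ-hard.*

*Proof.* Add the inequality $1<y$ for every variable $y$. For each $y$, take an upper and a lower circuit for $u\mapsto(u,\dots,u)$ with sufficiently many outputs. Denote their inputs by $U_y$ and $L_y$, and add the link $L_y<U_y$. For each inequality $f<g$, compute $f$ by upper circuits from the upper copies and $g$ by lower circuits from the lower copies. Then link the two outputs.

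Given a solution of the gate system, choose $y\in[L_y,U_y]$. By (C1), the added inequalities give $y>1$. All subterms of $\Phi$ then exceed $1$, so all circuits are used within their domains. Applying (C1) again gives $f<g$ for each inequality. Conversely, given a solution of $\Phi$, choose $L_y<y<U_y$ close to $y$. By (C2) and continuity, all outputs can be made so close to the values of their terms that the final links hold.

For hardness we use the following consequence of Mnëv's theorem [8, 12]; see [7, Section 4]. Given a nonzero orientation for every triple of labeled points, it is ∃ℝ-complete to decide whether the points can be placed in the plane with these orientations.

After a translation, all coordinates exceed $1$. Each orientation condition has the form $m_1+m_2+m_3<m_4+m_5+m_6$, where each $m_j$ is a product of two coordinates. With new variables $y,y',y''>1$, it is equivalent to

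$$m_1+m_2<y,\qquad y+m_3<y',\qquad y'<y''+m_4,\qquad y''<m_5+m_6.$$

Each of these inequalities compares a sum $f+g$ with a variable $y$. Robinson's identity [10],

$$(fy+1)(gy+1)-\big(y^2(fg+1)+1\big)=y\,(f+g-y),$$

turns it into an inequality between terms. ∎

## 4 | FROM GATE SYSTEMS TO PLANAR NETWORKS

Fix a gate system with $g\ge1$ gates. We first express it by horizontal and vertical lines and then draw a network along these lines.

### 4.1 | Columns, rows, and mirrors

Each gate receives a *column* of four vertical lines, one for each of its variables. Each link receives a column of three vertical lines. Each port receives a *row* of three horizontal lines. Order the columns arbitrarily. Order the rows such that those of a gate of type $(\sigma,\tau)$ are consecutive and appear as $C,A,B,D$ when read in direction $\tau$. Direction $+1$ always means upward or to the right.

A *mirror* $M$ consists of three lines of a column, the three lines of a row, and a label $(\sigma_M,\tau_M)$. In each of the two triples we distinguish the *middle* line from the two *outer* lines. We use the following mirrors.

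- Every port $X$ has a mirror $M_X$, formed by its three lines in the gate column and by its row. The label is that of $X$.
- Every linked port $X$ has a second mirror $M'_X$, formed by the column of its link and by its row. The label is the negative of that of $X$.

A *valuation* assigns real values to the lines, strictly increasing within each column and each row. The *relative position* of values $w<w'<w''$ is $(w'-w)/(w''-w)$. Let $\rho_M$ and $\kappa_M$ be the relative positions of the vertical and the horizontal lines of $M$, respectively, and put

$$h_M(\lambda,\mu)=\sigma_M\big(\lambda-\tfrac12\big)+\tau_M\big(\mu-\tfrac12\big).$$

The valuation is *proper* if $h_M(\rho_M,\kappa_M)>0$ for every mirror $M$.

**Lemma 8.** *Increasing values on the gate columns extend to a proper valuation if and only if they solve the gate system.*

*Proof.* Write $\rho_X,\kappa_X$ for the relative positions at $M_X$. The value of $X$ is $\rho_X/(1-\rho_X)$, which is increasing in $\rho_X$. Consider a link $X<Y$, where $X$ has label $(-1,\tau)$, and let $\rho$ be the relative position in its column. The conditions at $M_X$, $M'_X$, $M'_Y$, $M_Y$ read

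$$\rho_X-\tfrac12<\tau\big(\kappa_X-\tfrac12\big)<\rho-\tfrac12<\tau\big(\kappa_Y-\tfrac12\big)<\rho_Y-\tfrac12.$$

The numbers $\kappa_X,\rho,\kappa_Y\in(0,1)$ occur in no other condition, and they can be chosen if and only if $\rho_X<\rho_Y$. For an unlinked port $X$, the single condition can always be met by the choice of $\kappa_X$. ∎

### 4.2 | The network and its pattern

For small $\varepsilon>0$, the square $Q=[-\frac12+\varepsilon,-\frac12+2\varepsilon]^2$ lies in the interior of $\Delta$. Vertical chords of $\Delta$ through $Q$ join the sides $t_1t_2$ and $st_2$. Horizontal ones join $t_1t_2$ and $st_1$. On the side $t_1t_2$, the two kinds of endpoints are separated by $(-\frac12,-\frac12)$.

Take any valuation, not necessarily proper. By applying an increasing affine map to each column and row, we arrange that all lines meet $Q$ and appear in the chosen order. This preserves all relative positions.

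The outer lines of a mirror $M$ bound a box, which we identify with $[0,1]^2$. Let $e_M$ and $f_M$ be the left and right ends of the diagonal on which $h_M$ vanishes. Let $c_M$ be the intersection of the middle lines. Choose a point $q_M$ in the interior of the box, on the middle horizontal line, such that $c_M$ lies in direction $\sigma_M$ from $q_M$. Draw the arcs $(e_M,q_M)$ and $(q_M,f_M)$ on the front; see Figure 1. If the valuation is proper, then $h_M(c_M)>0$, so $q_M$ can be chosen on the diagonal.

```
     |   |           |
  ---+---+-----------f---
     |   |       *   |
  ---+---c---q       |
     |   *           |
  ---e---------------+---
     |               |
```

**FIGURE 1** A mirror with label $(-1,+1)$ and its wires. The stars mark the arcs $(e,q)$ and $(q,f)$

Next, we draw a path, called a *wire*, along every line. A wire runs on the front unless it *wraps around*. This means that on reaching the boundary it crosses the back along the same line, and then continues on the front in its original direction. The *contact* of a line with one of its mirrors $M$ is $e_M$ or $f_M$ for an outer line, $c_M$ for the middle vertical line, and $q_M$ for the middle horizontal line. One contact of each wire is its *anchor*.

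- **Row of a port $X$.** The outer wires are full chords of $\Delta$. The middle wire leaves $q_{M_X}$ in direction $\sigma_{M_X}$ and ends at $q_{M'_X}$, wrapping around if necessary. If $X$ is unlinked, it ends at the boundary. The anchors are the contacts with $M_X$.
- **Column of a link $X<Y$.** Each outer wire is the segment between its two contacts. The middle wire leaves $c_{M'_X}$ in direction $\tau_{M'_X}$ and ends at $c_{M'_Y}$, wrapping around if necessary. The anchors are the contacts with $M'_X$.
- **Column of a gate.** Each line has three contacts, listed in Table 1. The wire is the segment from the first to the third, and the second is the anchor.

**TABLE 1** The wires of a gate column. Direction $\tau$ points upward, and anchors are starred

| Row | Line 1 | Line 2 | Line 3 | Line 4 |
|---|---|---|---|---|
| $D$ | $e$ | $c$ | absent | $f$ |
| $B$ | passes | $e^*$ | $c$ | $f^*$ |
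| $A$ | $e^*$ | $c$ | $f^*$ | passes |
| $C$ | $e$ | absent | $c$ | $f$ |

Let $\mathcal D$ consist of the boundary of $\Delta$, the mirror arcs, and the wires, with a node wherever they meet within the same copy of $\Delta$. Orient each wire and each side of $\Delta$ consistently. The graph is simple, connected, and planar, and it has $O(g^2)$ nodes. The nodes $e_M,f_M$ have degree at most five, and all others have degree at most four.

For every mirror $M$, the middle horizontal wire leaves $q_M$ in direction $\sigma_M$, and the middle vertical wire leaves $c_M$ in direction $\tau_M$. In rows and link columns this holds because the two mirrors have opposite labels. In gate columns it follows from Table 1, which also shows that no further wire enters the interior of a box. Consequently, the mirror arcs are not subdivided, and $q_M$ has exactly the neighbors $e_M,f_M,c_M$.

It remains to define a strict pattern $z$. Whenever the ends of an arc differ in a coordinate, we read the corresponding sign from the drawing. This leaves one sign open on every arc of a wire, which we prescribe as follows.

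**Tilt rule.** Traverse a vertical wire from its anchor to another contact, with a mirror $M$. Along every arc, $\sigma_M\pi^1$ must increase if the wire is an outer wire of $M$, and decrease if it is the middle wire. For horizontal wires, use $\tau_M\pi^2$ instead. On an outer horizontal wire, extend this monotonicity to the whole chord. In the row of an unlinked port $X$, let $\pi^2$ increase from left to right on the outer wires, and let $\tau_{M_X}\pi^2$ increase away from the anchor on the middle wire.

In particular, for every mirror $M$ the pattern requires that

$$p_{c_M}-p_{q_M}\ \text{ has the signs }\ (\sigma_M,\tau_M).\tag{5}$$

The order of the nodes on each wire and on the boundary depends only on the order of the lines and on the labels. The same is true for all signs. Thus $(\mathcal D,z)$ can be computed from the gate system in polynomial time, and it does not depend on the valuation, on $\psi$, or on the withdrawals.

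### 4.3 | Analysis of the construction

**Lemma 9.** *If the gate system is feasible, then $z$ is realizable. In any case, $z$ is weakly realizable.*

*Proof.* Suppose that the system is feasible. By Lemma 8, we may use a proper valuation and place each $q_M$ on its diagonal. We perturb this drawing so that it obeys the tilt rule.

For each node of a vertical wire, choose a target first coordinate close to that of its line and consistent with the tilt rule. This is possible because the wires are disjoint paths. A middle horizontal wire consists of one or three straight pieces. Choose target second coordinates for their endpoints in the same way. Now insert the following segments in order.

1. Insert the outer horizontal wires as chords, slightly rotated in the prescribed direction.
2. Insert the segments $e_Mf_M$. Their endpoints lie on these chords, at the target first coordinates.
3. Insert the pieces of the middle horizontal wires. Their endpoints lie on the segments of Step 2 or on the boundary, at the target second coordinates.
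4. Every node of a vertical wire lies on a horizontal wire or on the boundary. Place it there at its target first coordinate, and insert each arc of the vertical wire as a separate segment.

This drawing is constructible. All original intersections are transversal, and all incidences at endpoints are preserved by construction. For a sufficiently small perturbation, the graph is therefore still $\mathcal D$, and its pattern is $z$. Proposition 4 shows that $z$ is realizable.

For the second claim, take any valuation and any admissible points $q_M$. Make the rows so thin that all mirror arcs have absolute slope less than $1$. Perturb as above, putting each $q_M$ near its old position at its target second coordinate. We follow the proof of Proposition 4, with one change in Step 2.

First add a single arc $(e_M,f_M)$ of large resistance, and let $x^1,x^2$ be its flows. Let $p_{q_M}$ be the position of $q_M$ in the drawing. If the errors so far are small, the vectors

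$$p_{e_M}-p_{f_M},\qquad p_{e_M}-p_{q_M},\qquad p_{q_M}-p_{f_M}$$

lie in the same open quadrant and have absolute slope less than $1$. For each such vector $(y^1,y^2)$, the triple $(0,y^1,y^2)$ is thus ordered like $(0,x^1,x^2)$. By interpolation, the arcs $(e_M,q_M)$ and $(q_M,f_M)$ have potential functions that produce these differences from the flows $x^1,x^2$. Replacing $(e_M,f_M)$ by these two arcs moves no other point. The remaining steps use only Lemma 3, which permits arc-dependent potential functions. ∎

**Lemma 10.** *If resistances $\beta$ realize $z$, then the first potentials of the anchors in the gate columns solve the gate system. In this solution, every port $X$ with first sign $-1$ satisfies $X<\beta_{(e,q)}/\beta_{(q,f)}$, where $e,q,f$ are the nodes of $M_X$.*

*Proof.* Give each vertical line the first potential of its anchor, and each horizontal line the second potential of its anchor. We show that these values form a proper valuation.

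Fix a mirror $M$ and omit its index. The signs of $(e,q)$ and $(q,f)$ place $p_q$ in the interior of the axis-parallel box with diagonal $p_ep_f$. Let $(\lambda,\mu)\in(0,1)^2$ be the coordinates of $p_q$ relative to this box. The function $h$ vanishes on the diagonal $p_ep_f$. By Lemma 2 and (5), $p_q$ arises from a point of this diagonal by adding a vector with signs $(\sigma,\tau)$. Hence

$$h(\lambda,\mu)>0.\tag{6}$$

Let $w,w',w''$ be the values of the left, middle, and right vertical lines of $M$. The tilt rule and (5) give

$$\sigma w\le\sigma\pi_e^1,\qquad \sigma w''\le\sigma\pi_f^1,\qquad \sigma w'\ge\sigma\pi_c^1>\sigma\pi_q^1.$$

Since $\pi_q^1=(1-\lambda)\pi_e^1+\lambda\pi_f^1$, we obtain

$$\sigma\big(w'-(1-\lambda)w-\lambda w''\big)\ge0.\tag{7}$$

The same argument gives (7) for the horizontal lines, with $\tau$ and $\mu$ in place of $\sigma$ and $\lambda$.

We next check that the values increase within each row and column. In a row, the anchors are the nodes $e,q,f$ of one mirror, so this is clear. For columns, observe that if $w<w''$, then (7) implies $w<w'$ when $\sigma=+1$, and $w'<w''$ when $\sigma=-1$.

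In a link column, the outer anchors are the ends of one mirror, so $w<w''$. Its two mirrors have opposite first signs, so $w<w'<w''$.

In a gate column, Table 1 gives $w_1<w_3$ and $w_2<w_4$. Suppose that the gate has first sign $+1$. The mirrors of $A$ and $B$ give $w_1<w_2<w_3$. Then $w_1<w_4$, and the mirror of $C$ gives $w_3<w_4$. If the gate has first sign $-1$, the mirrors of $A$ and $B$ give $w_2<w_3<w_4$. Again $w_1<w_4$, and the mirror of $D$ gives $w_1<w_2$.

We thus have a valuation. Inequality (7) and its horizontal counterpart now read $\sigma(\rho_M-\lambda)\ge0$ and $\tau(\kappa_M-\mu)\ge0$. Adding them to (6) shows that the valuation is proper. By Lemma 8, it solves the gate system.

Finally, let $M=M_X$ with $\sigma=-1$. With $\theta$ as in Lemma 2, we have $\rho_M\le\lambda<\theta$. Therefore

$$X=\frac{\rho_M}{1-\rho_M}<\frac{\theta}{1-\theta}=\frac{\beta_{(e,q)}}{\beta_{(q,f)}}.\qquad∎$$

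## 5 | LOWER BOUNDS FOR COMBINATORIAL MODELS

We can now combine the two reductions.

**Theorem 11.** *Fix a potential function $\psi$, common to all arcs, and withdrawals satisfying (2). Deciding whether a pattern is realizable is ∃ℝ-hard. This holds even for strict, weakly realizable patterns on planar networks with one source, two sinks, and maximum degree five. If $\psi$ is a power law with rational exponent $r>0$ and the withdrawals are rational, the problem is ∃ℝ-complete.*

*Proof.* Hardness follows from Proposition 7 and Lemmas 9 and 10.

For membership, delete the arcs whose sign is zero in both scenarios, since they may be given infinite resistance. Let $r=k/l$ with positive integers $k,l$. For each remaining arc $a=(u,v)$ and each scenario, introduce a variable $y_a^i$ and require

$$\pi_u^i-\pi_v^i=\beta_ay_a^i,\qquad (y_a^i)^{2l}=(x_a^i)^{2k},\qquad \operatorname{sgn}(y_a^i)=\operatorname{sgn}(x_a^i)=z_a^i.$$

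Together with (1a) and $\beta>0$, this is a polynomial system expressing realizability. ∎

Applied to Example 5, the construction gives a fixed pattern that is weakly realizable but not realizable for any common $\psi$. Thus no model derived only from conservation and monotonicity is exact. The next result applies to models derived by any means.

**Corollary 12.** *Fix $\psi$ and withdrawals satisfying (2). Unless NP = ∃ℝ, no polynomial-time algorithm constructs, for every planar network with one source and two sinks, a rational mixed-integer linear system whose projection onto the direction variables is the set of realizable patterns.*

*Proof.* Feasibility of rational mixed-integer linear systems is in NP. Fixing the direction variables would therefore place the ∃ℝ-hard problem of Theorem 11 in NP. ∎

The same argument covers models with polynomially many binary variables and exponentially many constraints, such as dicycle inequalities, provided that a given binary point can be checked in polynomial time.

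For power laws, we can say exactly which pairs of scenarios are affected.

**Corollary 13.** *Let $\psi$ be a power law with rational exponent $r>0$, and fix arbitrary positive rational withdrawals at the two sinks. If the scenarios are proportional, then $z$ is realizable if and only if $z^1=z^2$ and the corresponding binary vector lies in the polytope $\mathcal P^{\mathrm{AS}\pm}$ of [6]. Otherwise, realizability is ∃ℝ-complete, even for planar networks.*

*Proof.* Multiplying a scenario by $\gamma>0$ multiplies its flow by $\gamma$ and its potentials by $\gamma^r$. By uniqueness, this does not change any direction. In the proportional case we are thus left with one scenario, and the claim follows from [6, Lemma 5 and Theorem 16]. Otherwise, (2) holds after scaling the second scenario by a suitable rational number and possibly renaming the sinks. Then Theorem 11 applies. ∎

Our last bound needs no assumption from complexity theory.

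**Theorem 14.** *For every $k\ge1$, there is a planar network with one source, two sinks, $O(k^2)$ nodes, and maximum degree five, together with a strict pattern, such that the following holds. For every common potential function and all withdrawals satisfying (2), the pattern is realizable, and every realization has two adjacent arcs whose resistance ratio exceeds $2^{2^k}$.*

*Proof.* Apply Proposition 7 to the feasible system

$$y_0+1<y_1,\qquad y_i\,y_i<y_{i+1}\quad(i=1,\dots,k).$$

This gives $O(k)$ gates and hence $O(k^2)$ nodes. The pattern is realizable by Lemma 9.

Let $X$ be the output of the upper circuit for $y_ky_k$. Its first sign is $-1$. In every solution of the gate system, the values extracted in the proof of Proposition 7 satisfy $y_1>2$, and (C1) gives $X\ge y_k^2>2^{2^k}$. The claim follows from Lemma 10. ∎

*Remark* 15. With one scenario, fixed withdrawals, and a fixed power law, a polynomial resistance ratio suffices for every realizable choice of nonzero directions. Take the potentials from a topological order, so that their absolute differences lie between $1$ and $|\mathcal V|$. Take the flow from the proof of [6, Theorem 16], whose absolute values lie between $\min_j d_j/|\mathcal A|$ and $d_1+d_2$. Then solve (1b) for the resistances.

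## 6 | CONCLUSIONS AND OPEN QUESTIONS

For one source, free resistances, and no bounds, the model of Habeck and Pfetsch describes the flow directions of one scenario exactly. We have shown that a second scenario makes the corresponding problem ∃ℝ-hard, already in planar networks with three terminals. Uniqueness still supplies valid conditions that couple the scenarios, but these conditions cannot be completed to an efficiently constructible exact mixed-integer linear model unless NP = ∃ℝ.

Our bounds concern exactness when the resistances are free. They do not address networks with fixed resistances, and they leave open how useful the conditions of Remark 1 are in computations.

The construction uses both copies of the triangle, so it does not cover planar networks whose three terminals lie on a common face. It also remains to decide whether maximum degree three suffices, and whether the problem stays ∃ℝ-hard when all resistances must lie in a fixed interval such as $[1,2]$.
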